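# Integrated Mean Squared Error of a Smoothing Spline under Correct Boundary Conditions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We compare a smoothing spline that is made to obey correct boundary conditions with the ordinary smoothing spline, which ignores them. We show that, for a fixed regression function and infinitely many sample sizes $n$, the extra information can multiply the smallest attainable integrated mean squared error (IMSE) by a power of $n$. For equally spaced data we determine the largest possible power, and the exact Hölder smoothness that excludes any asymptotic loss.

The data are

$$x_i=g(t_i)+\varepsilon_i,\qquad i=0,\dots,n-1, \tag{1}$$

with uncorrelated errors of mean zero and variance $\sigma^2>0$. Except in Theorem 5, $t_i=i/n$. Fix $m\ge1$. The ordinary, or natural, smoothing spline $f_N$ minimizes

$$\frac1n\sum_{i=0}^{n-1}[f(t_i)-x_i]^2+\lambda\int_0^1[f^{(m)}(t)]^2\,dt \tag{2}$$

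over the Sobolev space $N=H^m[0,1]$. Rice and Rosenblatt [10] analyzed the minimizer subject to

$$f^{(k)}(0)=f^{(k)}(1),\qquad k=0,\dots,m-1, \tag{3}$$

when $g\in C^m$ satisfies the same conditions. In their closing section they express the expectation that this estimate, since it uses true information, does asymptotically at least as well as $f_N$. Our purpose is to find out how far this is so.

We treat all homogeneous boundary conditions of order less than $m$ together. Let $\mathcal L$ be a nonzero linear space of functionals

$$L(v)=\sum_{k=0}^{m-1}\big[\alpha_kv^{(k)}(0)+\alpha_k'v^{(k)}(1)\big], \tag{4}$$

and let $W\subset H^m$ be their common null space. Let $q$ be the highest order of derivative occurring in $\mathcal L$, and put $a=2q+1$. For (3), $q=m-1$. Let $f_W$ minimize (2) over $W$. Each estimate is given its own best nonrandom smoothing parameter:

$$R_X(n)=\inf_{\lambda>0}E\int_0^1[f_X(t)-g(t)]^2\,dt,\qquad X=N,W. \tag{5}$$

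We call $g$ *admissible* if $g\in W$ and $g$ is not a polynomial of degree less than $m$. The function $g$ never depends on $n$.

## 2. Statement and Discussion of Results

For $s\ge m$ let $\mathcal C_s=C^s[0,1]$, a Hölder space when $s$ is not an integer. Let $\mathcal C_{m-1/2}=H^m[0,1]$. Put

$$\beta=\frac{a}{(4m+1)(4m+1-a)},\qquad \gamma(s)=\frac a{a+1}\cdot\frac{4m-1-2s}{(4m+1)(2s+1)}. \tag{6}$$

Positive constants $c,C$ may depend on $g$, $\sigma$, $m$, $s$ and $\mathcal L$.

THEOREM 1. *Let $s=m-\frac12$ or $m\le s<2m-\frac12$. If $g\in\mathcal C_s$ is admissible, then for all large $n$*

$$c\,n^{-\beta}\le R_W(n)/R_N(n)\le C\,n^{\gamma(s)}. \tag{7}$$

Neither bound can be improved, whatever the boundary conditions.

THEOREM 2. (i) *There is an admissible polynomial for which $R_W(n)/R_N(n)=O(n^{-\beta})$.*

(ii) *For $s$ as in Theorem 1 and any positive sequence $\omega_n\to0$, there is an admissible $g\in\mathcal C_s$ for which*

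$$R_W(n)/R_N(n)\ge\omega_n\,n^{\gamma(s)}\quad\text{for infinitely many }n.$$

The exponent $\gamma(s)$ vanishes at $s=2m-\frac12$. From that point on the expectation of [10] holds with constant one. Below it, the constrained spline can be the worse estimate for *every* large $n$.

THEOREM 3. (i) *If $g\in C^{2m-1/2}$ is admissible, then $\limsup R_W(n)/R_N(n)\le1$.*

(ii) *If $m\le s<2m-\frac12$, there is an admissible $g\in C^s$ with $\liminf R_W(n)/R_N(n)>1$.*

COROLLARY. *Let $m=2$, impose* (3)*, and let $s\ge2$. Then $\limsup R_W/R_N\le1$ for all admissible $g\in C^s$ if and only if $s\ge7/2$. The sharp exponent in the bound $R_W/R_N=O(n^\gamma)$ is $1/12$ on $H^2$, $1/20$ on $C^2$, and $1/84$ on $C^3$.*

Two weaker forms of the expectation hold without extra smoothness. Let $\Psi(x)=(1+x^{2m})^{-2}$, let $\check\Psi$ be its greatest convex minorant on $[0,\infty)$, and put $K_m=(\sup\Psi/\check\Psi)^{1/(2m+1)}$.

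THEOREM 4. *Let $g$ be admissible.*

(i) *If $R_N(n)=O(n^{-\alpha})$, then $R_W(n)=O(n^{-\alpha})$.*

(ii) *$\liminf R_W(n)/R_N(n)\le K_m<\infty$. For the cubic spline, $K_2<1.08$.*

These positive results depend on the design. With unequal spacing the periodic spline can converge at a strictly slower rate, even for a polynomial.

THEOREM 5. *Let $m=2$, impose* (3)*, and take $t_i=\sqrt{i/n}$ and $g(t)=t^4(1-t)^2$. Then for all large $n$*

$$R_N(n)\le Cn^{-5/6},\qquad R_W(n)\ge c\,n^{-22/27},$$

*so that $R_W(n)/R_N(n)\ge c\,n^{1/54}$.*

Since $a<2m$, we have $\gamma(m-\frac12)>\beta$. Thus, on the space $H^m$ for which the method is designed, every set of correct boundary conditions of the form (4) can cost a larger power of $n$ than it can ever gain.

The effect of the boundary on each estimate separately is well understood. The periodic spline is treated in [10] and the natural spline in [11], with extensions by Cox [2] and Utreras [12]. For the periodic cubic spline, Theorem 2(i) is the known gap between $n^{-8/9}$ and $n^{-5/6}$. Eubank and Speckman [3] and Oehlert [8] give methods for removing boundary bias, and Raket [9] classifies the possible boundary conditions. We know of no earlier comparison of the two optimal errors that covers every admissible $g$. Theorem 4(i) shows why, for equal spacing, the loss cannot be detected by comparing bounds of the form $O(n^{-\alpha})$.

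In finite dimensions it is known that a correct convex constraint can increase risk; see Al-Ghattas [1] and Freyberger and Kappenberg [4] for recent examples. In our setting the constraints are finitely many linear equations, both estimates are linear and optimally tuned, and the loss is unbounded.

The proofs use several existing ideas. The view of a constrained smoother as a projection is developed in [5]. Lemma 1 is a continuous approximation of the kind used in [2], and the exponential boundary layers in Lemma 2 are familiar from [6, 11]. Theorem 4(i) is in the spirit of Neubauer's results on constrained regularization [7].

## 3. Examples

We describe here the functions used in Theorems 2(ii) and 3(ii). Suppose that some $L\in\mathcal L$ involves $v^{(q)}(0)$; otherwise interchange the endpoints in what follows. Let $0\le\chi\le1$ be smooth, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put

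$$p(t)=t^q\chi(4t),\qquad p_r(t)=p(t)-t^q\chi(t/r),\qquad 0<r\le\tfrac18 .$$

Then $p\notin W$, while $p_r\in C_c^\infty(0,1)\subset W$. By scaling, the $L^2$ norm of $p-p_r$ is $O(r^{q+1/2})$, and $r^{s-q}p_r$ is bounded in $\mathcal C_s$. The first example is the gliding hump series

$$g=\sum_{j\ge1}2^{-j}r_j^{\,s-q}p_{r_j}, \tag{8}$$

where $r_j\downarrow0$ rapidly.

To see the mechanism, take the periodic cubic spline and $s=2$. The term $rp_r$ is within $O(r^{5/2})$ of $rp$, whose slopes at 0 and 1 differ by $r$. The natural spline can follow $rp$ at a cost of $r^5$ in squared bias. The periodic spline must remove the difference in slopes over its own bandwidth $h=\lambda^{1/4}$, at a cost of $r^2h^3$. When $r^5=n^{-8/9}$, balancing this against the variance $1/(nh)$ gives $n^{-8/9+1/20}$.

For $s=3$ the periodic extension of (8) is $C^3$. This example therefore also satisfies the condition on Fourier coefficients in [10, Theorem 2].

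The second example uses $\Phi\in C_c^\infty(-1,1)$ with $\int(\Phi^{(2m)})^2=1$:

$$g=g_0+\eta g_1,\qquad g_0=\sum_{j\ge1}r_j^s\,\Phi^{(2m)}\Big(\frac{t-1/2}{r_j}\Big),\qquad g_1=\sum_{j\ge1}\delta_j^{\,s-q}p_{\delta_j}. \tag{9}$$

Here $\delta_j=\theta^j$ and $r_j=\delta_j/\Lambda^2$, with $\theta,\eta$ small and $\Lambda$ large. The part $g_1$ gives $f_W$ the larger bias except at bandwidths near the $\delta_j$. The interior part $g_0$ prevents those bandwidths from being optimal.

TABLE I. Exponents for the cubic spline

| Conditions imposed | Gain $\beta$ | Loss on $H^2$ | Loss on $C^2$ | Loss on $C^3$ |
|---|---|---|---|---|
| Values only ($q=0$) | 1/72 | 1/18 | 1/30 | 1/126 |
| Periodic or clamped ($q=1$) | 1/18 | 1/12 | 1/20 | 1/84 |

## 4. Proofs of Theorems

Write $\lambda=h^{2m}$. Let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2[0,1]$, and put

$$J(u,v)=(u^{(m)},v^{(m)}),\qquad (u,v)_h=(u,v)+\lambda J(u,v).$$

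For $h\le1$ the scaled Sobolev inequalities give

$$\|v'\|\le Ch^{-1}\|v\|_h,\qquad \|v^{(k)}\|_\infty\le Ch^{-k-1/2}\|v\|_h\quad(k<m). \tag{10}$$

Let $|L|_h$ be the norm of (4) on $(H^m,\|\cdot\|_h)$. By (10), and by testing with $t^k\chi(4t/h)$ and its reflection,

$$|L|_h^2\asymp\sum_k(\alpha_k^2+\alpha_k'^2)h^{-2k-1}. \tag{11}$$

Hence, uniformly in $L\in\mathcal L$,

$$|L|_r\le C(h/r)^{a/2}|L|_h,\qquad r\le h\le1. \tag{12}$$

For fixed $L\in\mathcal L$ and $0<\vartheta\le1$ we have $|L(v)|\le C(\vartheta h)^{-a/2}(\|v\|+\vartheta^m\|v\|_h)$. Since $a/2<m$, taking $\vartheta$ small shows that

$$|L(v)|\ge ch^{-a/2}\|v\|_h\quad\text{implies}\quad\|v\|\ge c'\|v\|_h. \tag{13}$$

For $z\in L^2$ define $S_Xz\in X$ by $(S_Xz,v)_h=(z,v)$ for all $v\in X$. Then $S_Wz$ is the $(\cdot,\cdot)_h$-projection of $S_Nz$ on $W$. Also $S_X=(I+\lambda A_X)^{-1}$, where $A_X\ge0$ is the self-adjoint operator of the form $J$ on $X$. In particular, $I-S_X$ is a contraction on $L^2$. For $z\in X$,

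$$(S_Xz-z,v)_h=-\lambda J(z,v),\qquad v\in X. \tag{14}$$

Thus $\|S_Xz-z\|_h\le h^m\|z^{(m)}\|$. If $J(z,v)=(F,v)$ for all $v\in X$, then $\|S_Xz-z\|_h\le\lambda\|F\|$.

For admissible $g$ put $b_X=S_Xg-g$ and $B_X(h)=\|b_X\|^2$. If $\mu_k$ are the eigenvalues of $A_X$ and $\hat g_k$ the corresponding coefficients of $g$, then

$$B_X(h)=\sum_k\hat g_k^2\Big(\frac{\lambda\mu_k}{1+\lambda\mu_k}\Big)^2,\qquad \|b_X\|_h^2=\sum_k\hat g_k^2\frac{(\lambda\mu_k)^2}{1+\lambda\mu_k}. \tag{15}$$

So $B_X$ increases, $B_X/h^{4m}$ decreases, and $ch^{4m}\le B_X(h)\le Ch^{2m}$ for $h\le1$.

Put $D=B_W-B_N$. Since $b_W$ is the projection of $b_N$ on $W$,

$$\Delta(h):=\|b_N-b_W\|_h^2=\|b_N\|_h^2-\|b_W\|_h^2=\sup_{0\ne L\in\mathcal L}L(b_N)^2/|L|_h^2 .$$

By (15), the function $\|b_X\|_h^2/\lambda$ tends to zero with $\lambda$ and has $\lambda$-derivative $B_X/\lambda^2$. Therefore

$$2mD(h)=2m\Delta(h)-h\Delta'(h), \tag{16}$$

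$$\int_0^hB_W(r)\,r^{-2m-1}dr\le\int_0^hB_N(r)\,r^{-2m-1}dr<\infty. \tag{17}$$

Finally let $\rho_X(\tau)=\inf_{h>0}\{B_X(h)+\tau/h\}$. For small $\tau$ the infimum is attained, the minimizers tend to zero with $\tau$, and

$$c\tau^{4m/(4m+1)}\le\rho_X(\tau)\le C\tau^{2m/(2m+1)}. \tag{18}$$

LEMMA 1. *Let $\kappa=\pi^{-1}\int_0^\infty\Psi$ and $\tau_n=\kappa\sigma^2/n$. For admissible $g$, $R_X(n)/\rho_X(\tau_n)\to1$.*

*Proof.* First let $n^{-1/2}\le h\le1$. By (10),

$$\Big|\frac1n\sum u(t_i)v(t_i)-(u,v)\Big|\le\frac1n\int_0^1|(uv)'|\le\frac C{nh}\|u\|_h\|v\|_h .$$

Replacing $(\cdot,\cdot)_h$ by its discrete version therefore changes the representer of any functional on $X$ by a relative amount $O(1/(nh))$ in $\|\cdot\|_h$. In particular, $\|Ef_X-g-b_X\|_h=O(1/n)$.

Let $G_t$ and $G_t^n$ represent evaluation at $t$ for the continuous and discrete forms. Then $f_X-Ef_X=n^{-1}\sum\varepsilon_iG^n_{t_i}$. By (10), $\|G_t\|_h\le Ch^{-1/2}$ and $\|G_t-G_{t'}\|_h\le C|t-t'|^{1/2}/h$. The integrated variance is thus

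$$\frac{\sigma^2}n\Big[\int_0^1\|G_t\|^2dt+o(1/h)\Big]=\frac{\sigma^2}n\Big[\sum_k(1+\lambda\mu_k)^{-2}+o(1/h)\Big].$$

Under (3) the eigenvalues are $(2\pi k)^{2m}$, $k\in\mathbb Z$, and the sum is $\kappa/h+O(1)$. All our spaces have codimension at most $2m$ in $H^m$, so by interlacing the same holds for $X$. Hence, uniformly in this range,

$$\mathrm{IMSE}=B_X(h)+(1+o(1))\tau_n/h+O(1/n).$$

By (18), the range contains the minimizers for $\rho_X(\tau_n)$, and $1/n=o(\rho_X(\tau_n))$.

It remains to exclude other $h$. Diagonalizing the smoother matrix shows that the mean variance at the design points decreases with $h$, and that the mean squared bias there increases.

For $h\le n^{-1/2}$ the former is therefore at least $cn^{-1/2}$. So is the integrated variance, since $f_X-Ef_X$ is a polynomial of degree less than $2m$ on each $[t_i,t_i+1/n]$.

For $h\ge1$ the bias $b$ has $\|b\|_\infty\ge c$ and $\|b^{(m)}\|\le\|g^{(m)}\|$. Then (10), at a small fixed scale, gives $\|b\|\ge c'$. By (18), neither range contributes to (5). ∎

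For Theorems 1–4 we may now work with $\rho_X$ in place of $R_X$.

*Proof of Theorem 1.* We first show that

$$\Delta(h)\le C(h/r)^a\big(B_N(h)+r^{2s+1}\big),\qquad r\le h\le1. \tag{19}$$

By (12) it suffices to prove $|L(b_N)|\le C|L|_r(\|b_N\|+r^{s+1/2})$. For $s=m-\frac12$ this follows from $\|b_N\|_r\le\|b_N\|+r^m\|g^{(m)}\|$.

For $s\ge m$ let $P$ be the Taylor polynomial of $g$ at 0 of degree $\lfloor s\rfloor$, and let $u=S_Ng$. Then $u^{(2m)}=\pm b_N/\lambda$. For $k<m$ we have $b_N^{(k)}(0)=(u-P)^{(k)}(0)$, so the Sobolev inequality on $[0,r]$ gives

$$r^{k+1/2}|b_N^{(k)}(0)|\le C\big(\|u-P\|_{L^2(0,r)}+r^{2m}\|u^{(2m)}\|\big)\le C(\|b_N\|+r^{s+1/2}).$$

The same holds at 1, and (11) completes the proof of (19).

Let $\rho=\rho_N(\tau)$ be attained at $h_0$, and put $r=\rho^{1/(2s+1)}$. Note that $B_W\le2B_N+2\Delta$. If $h_0\le r$, then (19) with both scales equal to $h_0$ gives $\rho_W\le C\rho$.

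Otherwise put $T=(h_0/r)^{a/(a+1)}$ and $h=h_0/T$. Then $r\le h\le h_0$ and $(h/r)^a=T$, so $B_W(h)+\tau/h\le CT\rho$. Since $h_0\le C\rho^{1/(4m)}$, (18) gives $T\le C\tau^{-\gamma(s)}$. This proves the upper bound.

For the lower bound let $\rho=\rho_W(\tau)$ be attained at $h_0$. At that bandwidth put $u=S_Wg$ and $F=-b_W/h_0^{2m}$. The functional $L(v)=J(u,v)-(F,v)$ vanishes on $W$ and so belongs to $\mathcal L$. Put $\ell=\min(1,h_0^2\rho^{-1/(2m)})$. Since $\rho\ge ch_0^{4m}$ and $\|u^{(m)}\|\le C$,

$$\|F\|\le\ell^{-m}\le C\rho^{1/2}h_0^{-2m},\qquad |L|_\ell\le C\ell^{-m}.$$

At any bandwidth $h\le1$, (14) gives $\|S_Nu-u\|\le h^{2m}(\|F\|+|L|_h)$. Using (12) and $\|u-g\|^2\le\rho$, we obtain

$$B_N(h)\le2\rho+C\rho\,(h/h_0)^{4m}\max(1,\ell/h)^a .$$

Take $T=\max(1,\ell/h_0)^{a/(4m+1-a)}$ and $h=h_0/T$. Then $\rho_N\le CT\rho$. Finally, $\ell/h_0\le C\rho^{-1/(4m)}\le C\tau^{-1/(4m+1)}$, so $T\le C\tau^{-\beta}$. ∎

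*Proof of Theorem 2.* Fix $L\in\mathcal L$ involving $v^{(q)}(0)$.

(i) Choose a polynomial $g$ whose derivatives of order less than $m$ vanish at both ends. Prescribe those of orders $m,\dots,2m-1$ so that integration by parts gives

$$J(g,v)=(F,v)+L(v),\qquad F=(-1)^mg^{(2m)}.$$

Then $g$ is admissible and $B_W(h)\le Ch^{4m}$.

On the other hand, $b_N=-\lambda(\varphi+S_NF)$, where $\varphi$ represents $L$ for $(\cdot,\cdot)_h$. Here $L(\varphi)=\|\varphi\|_h^2\asymp h^{-a}$, so (13) gives $B_N(h)\ge ch^{4m-a}$ for small $h$. Hence $\rho_N\ge c\tau^{(4m-a)/(4m+1-a)}$, while $\rho_W\le C\tau^{4m/(4m+1)}$. This proves (i).

(ii) The derivatives of $p$ of order at least $m$ vanish at both ends, so $\|S_Np-p\|_h\le C\lambda$. Put $v=S_Wp-p$. As $S_Wp$ is the projection of $S_Np$,

$$\|v\|_h\le C\lambda+\|p-p_h\|_h\le Ch^{a/2},\qquad h\le\tfrac18 .$$

Also $L(v)=-L(p)\ne0$, so $\|v\|_h\ge ch^{a/2}$ by (11). Now (13) gives $\|S_Wp-p\|\ge ch^{a/2}$.

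We choose the $r_j$ in (8) recursively, with $r_{j+1}^{s-q}\le r_j^{s+1/2}$. Write $r=r_j$. Up to an error $O(r^{s+1/2})$ in $L^2$, the function $g$ equals the sum of its first $j-1$ terms plus $2^{-j}r^{s-q}p$. That sum lies in $C_c^\infty(0,1)$. Consequently

$$B_N(h)^{1/2}\le C_j(h^{2m}+r^{s+1/2}),$$

$$B_W(h)^{1/2}\ge c_jr^{s+1/2}(h/r)^{a/2}-C_j(h^{2m}+r^{s+1/2}),$$

where $c_j,C_j$ do not depend on $r_j,r_{j+1},\dots$.

For a large integer $n=n_j$ set

$$h_0=n^{-1/(4m+1)},\qquad r^{2s+1}=h_0^{4m},\qquad T=(h_0/r)^{a/(a+1)}=n^{\gamma(s)}.$$

Then $\rho_N(\tau_n)\le C_jh_0^{4m}$. At $h=h_0/T$ both $B_W(h)$ and $\tau_n/h$ are at least $c_jTh_0^{4m}$. The first increases with $h$ and the second decreases, so $\rho_W(\tau_n)\ge c_jTh_0^{4m}$. It remains to take $n_j$ so large that $c_j/C_j\ge2\omega_{n_j}$.

The series converges in $\mathcal C_s$. Its sum lies in $W$, is nonzero, and vanishes on $[\frac12,1]$, so it is admissible. ∎

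For Theorem 3 we need the sign of $D$. A dot will denote $h\,\partial/\partial h$.

LEMMA 2. *There are vectors $y=y(z;h)$, linear in $z\in L^2$, and symmetric matrices $Q(h)$ with a positive definite limit as $h\to0$, such that the following hold for small $h$.*

(a) $|y|+|\dot y|\le Ch^{-1}\int_0^1|z(t)|\,e^{-c\min(t,1-t)/h}\,dt$.

(b) *If $z\in C^{2m-1/2}$, there is a vector polynomial $P$ of degree less than $2m$ with $y=P(h)+O(h^{2m-1/2})$ and $\dot y=\dot P(h)+O(h^{2m-1/2})$. For $z=p$, $P(h)=\xi h^q$ with $\xi\ne0$.*

(c) *For admissible $g$ and $y=y(g;h)$, we have $\Delta=h\,y^TQy$ and*

$$2mD=h\big\{(2m-1+O(h))\,y^TQy-2y^TQ\dot y\big\}. \tag{20}$$

*Proof.* For $k<m$ let $\varphi_k$ represent $v\mapsto h^kv^{(k)}(0)$ on $H^m$. It solves $\varphi+(-1)^m\lambda\varphi^{(2m)}=0$. The endpoint values of $h^{i+1}\varphi_k^{(i)}$, $m\le i<2m$, vanish, except for a value $\pm1$ at $t=0$, $i=2m-1-k$.

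Expand $\varphi_k$ in the functions $h^{-1}e^{-\zeta t/h}$ and $h^{-1}e^{-\zeta(1-t)/h}$, where $\zeta^{2m}=(-1)^{m+1}$ and $\operatorname{Re}\zeta>0$. The matrix of the endpoint equations has two constant invertible diagonal blocks of Vandermonde type. Its other entries are multiples of $e^{-\zeta/h}$. Thus

$$\varphi_k(t)=h^{-1}\psi_k(t/h)+O(e^{-c/h}),$$

where $\psi_k$ is a fixed combination of decaying exponentials, and the formula may be differentiated in $t$ and $h$. The right endpoint is symmetric.

By elimination choose a basis $L_i$ of $\mathcal L$, of orders $q_i$, whose highest order parts are linearly independent. Put $y_i=h^{q_i}L_i(S_Nz)$. Since $h^k(S_Nz)^{(k)}(0)=(z,\varphi_k)$, part (a) follows. Taylor expansion of $z$ at the two ends gives the first assertion of (b).

Since $\|S_Np-p\|_h\le C\lambda$, we have $y_i(p;h)=h^{q_i}L_i(p)+O(h^{2m-1/2})$. The numbers $L_i(p)$ vanish unless $q_i=q$, and they do not all vanish. This completes (b).

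Let $\Gamma$ be $h$ times the Gram matrix of the functionals $h^{q_i}L_i$. It is a polynomial in $h$, up to terms that are exponentially small together with their derivatives. Its limit is positive definite by (11) and the choice of basis. With $Q=\Gamma^{-1}$ we have $\Delta=hy^TQy$ and $\dot Q=O(h)$. Now (16) gives (20). ∎

*Proof of Theorem 3.* (i) Apply Lemma 2 to $g$. If $P=0$, then $D=O(h^{4m})$. Otherwise let $k$ be the lowest degree in $P$, so that $\Delta\asymp h^{2k+1}$. Since $\Delta\le Ch^{2m}$, we have $k\ge m$, and (20) gives

$$2mD=(2m-1-2k+o(1))\Delta<0 .$$

In both cases $B_W\le B_N+Ch^{4m}$ for small $h$.

If $B_N/h^{4m}\to\infty$, it follows that $\limsup B_W/B_N\le1$. If not, (15) shows that $g$ is in the domain of $A_N$ and $B_N\sim\lambda^2\|A_Ng\|^2$. Then $J(g,v)=(A_Ng,v)$ on $W$, so $B_W\le\lambda^2\|A_Ng\|^2$, with the same conclusion. Evaluating at a minimizer for $\rho_N$ proves (i).

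(ii) Fix $s$ with $m<s<2m-\frac12$. The series (9) converge in $C^{s'}$ for every $s'<s$, so it suffices to prove the inequality for this $g$. Define $\Lambda$ by

$$\Lambda^{6m+4}=\theta^{-\min(1,\,2m-1/2-s)},$$

and put $I_j=[\delta_j/\Lambda,\Lambda\delta_j]=[\Lambda r_j,\Lambda^3r_j]$. We choose $\theta$ small first and $\eta$ afterwards.

*Outside the $I_j$ the constrained spline has the larger bias.* Let $\Lambda\delta_{j+1}\le h\le\delta_j/\Lambda$, and put $M=\sum_{i>j}\delta_i^{s-q}$. By Lemma 2(a), $|y|+|\dot y|$ is at most $C\delta^{q+1}/h$ for $z=p-p_\delta$, and at most $Ch^qe^{-c\delta/h}$ for $z=p_\delta$.

For the terms of $g_1$ with $i>j$ use the first bound and Lemma 2(b). For the others use the second. Since $g_0$ is supported in $[\frac14,\frac34]$, its contribution is exponentially small. We find

$$y(g;h)=\eta Mh^q(\xi+e_1),\qquad \dot y(g;h)=\eta Mh^q(q\xi+e_2),$$

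where, as $j\to\infty$ and with $c,C$ independent of $\theta,\eta$,

$$|e_1|+|e_2|\le\frac C\Lambda+C\sum_{l\ge0}\theta^{-(l+1)(s-q)}e^{-c\Lambda\theta^{-l}}+o(1).$$

The first two terms tend to zero with $\theta$. Now $2m-1-2q\ge1$ and $M\ge(\theta h)^{s-q}$. For small $\theta$, (20) therefore gives

$$D(h)\ge c_{\theta,\eta}\,h^{2s+1}\quad\text{for all small }h\notin\textstyle\bigcup_jI_j. \tag{21}$$

*No minimizer lies in $I_j$.* Let $z_j$ be the $j$th term of $g_0$, so that $\|z_j\|=r_j^{s+1/2}$. The operator $A_W$ acts as $(-1)^md^{2m}/dt^{2m}$ on $C_c^\infty(0,1)$, and $\|S_WA_Wz\|\le\|z\|/\lambda$. Hence

$$\|z_j-S_Wz_j\|\le\min\{1,C(h/r_j)^{2m}\}\|z_j\|,\qquad \|S_Wz_j\|\le C(r_j/h)^{2m}\|z_j\|.$$

For $h\le2\Lambda^3r_j$, the other terms of $g_0$ contribute to $b_W$ a function of norm at most

$$C\big(\theta^{s+1/2}+\Lambda^{6m}\theta^{2m-1/2-s}\big)\|z_j\|\le C\Lambda^{-4}\|z_j\|.$$

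Next, $\|p_\delta-S_Wp_\delta\|\le C\lambda\delta^{q+1/2-2m}$ for $\delta\ge h$. For $\delta<h$, comparison with $p_h$ gives the bound $Ch^{q+1/2}$. Summing, we get $\|g_1-S_Wg_1\|\le Ch^{s+1/2}$. Choose $\eta$ so small that $\eta g_1$ also contributes at most $\Lambda^{-4}\|z_j\|$ when $h\le2\Lambda^3r_j$. This choice does not depend on $j$.

With $Z=\|z_j\|^2$ and constants $c_0,C$ independent of $\theta$ and $j$, we now have

$$B_W(c_0r_j)\le Z/4,\qquad |B_W(h)-Z|\le\frac{CZr_j}{\Lambda h}\quad(\Lambda r_j\le h\le2\Lambda^3r_j).$$

In particular $g\neq0$. It lies in $W$ and vanishes near 1, so it is admissible.

Suppose that $h\in I_j$ minimizes $B_W(h)+\tau/h$. Comparison with $c_0r_j$ gives $\tau\ge c_0r_jZ/4$. Comparison with $2h$ gives

$$\tau\le2h[B_W(2h)-B_W(h)]\le Cr_jZ/\Lambda .$$

These are incompatible when $\theta$ is small.

*Conclusion.* For small $\tau$, a minimizer $h$ for $\rho_W(\tau)$ satisfies (21). Summing the bias bounds above also gives $B_W(r)\le Cr^{2s+1}$ for all small $r$. Since $\tau/h\le2B_W(2h)$, we have $\rho_W\le Ch^{2s+1}$. Hence $\rho_W-\rho_N\ge D(h)\ge c\rho_W$. ∎

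The Corollary follows from Theorems 1–3 with $m=2$ and $a=3$.

*Proof of Theorem 4.* The function $\rho_X$ increases and $\rho_X/\tau$ decreases. We may therefore pass between the sequence $\tau_n$ and all small $\tau$.

(i) By (18) we may assume $2m/(2m+1)<\alpha<1$. If $\rho_N(\tau)\le C\tau^\alpha$, its minimizers are at least $\tau^{1-\alpha}/C$. Monotonicity gives $B_N(h)\le Ch^\nu$, where $\nu=\alpha/(1-\alpha)>2m$. By (17),

$$B_W(h)\le Ch^{2m}\int_h^{2h}B_W(r)r^{-2m-1}dr\le Ch^\nu .$$

Thus $\rho_W(\tau)=O(\tau^\alpha)$.

(ii) The function $\Psi$ is first concave and then convex. Its minorant follows the line from $(0,1)$ that touches the convex part, and thereafter equals $\Psi$. So $K_m$ is finite. For $m=2$ the point of contact has $x^4=(\sqrt{33}-3)/2$, the slope is $-0.759\ldots$, and $\sup\Psi/\check\Psi=1.44\ldots$. This gives $K_2<1.08$.

Using the spectral data of $A_N$, put

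$$F(x)=\sum_{\mu_k>0}\hat g_k^2\,\check\Psi\big(x\mu_k^{-1/(2m)}\big).$$

Then $F$ is positive, convex and decreases to zero, and $F(x)\le B_N(1/x)\le K_m^{2m+1}F(x)$.

Suppose that $K>1$ and $\rho_W\ge K\rho_N$ for all small $\tau$. For small $r$ let $-\tau$ be a subgradient of $F$ at $1/(Kr)$. Then $\tau$ is positive and small, and

$$B_W(r)+\tau/r\ge K\inf_x\{F(x)+\tau x\}=KF\big(1/(Kr)\big)+\tau/r .$$

Hence $B_W(r)\ge KK_m^{-2m-1}B_N(Kr)$. For small $h$ this gives

$$\int_0^hB_W(r)r^{-2m-1}dr\ge(K/K_m)^{2m+1}\int_0^{Kh}B_N(r)r^{-2m-1}dr .$$

By (17), $K\le K_m$. ∎

*Proof of Theorem 5.* Let $\mu$ be the empirical distribution of the design, so that $|\mu[0,t]-t^2|\le1/n$. Put $\langle u,v\rangle=\int uv\,d\mu+\lambda J(u,v)$, with norm $\|\cdot\|_*$. Let $\delta=h^{4/5}$, and suppose first that $n^{-1/4}\le h\le h_0$, where $h_0$ is a small constant.

Given $t$, put $\ell=h\max(t,\delta)^{-1/4}$. Let $I$ be $[t,t+\ell]$ if $t\le\frac12$, and $[t-\ell,t]$ otherwise. Each outer third of $I$ has measure at least $c\ell\max(t,\delta)=c\lambda\ell^{-3}$. Interpolate $v$ linearly between the design points at which $|v|$ is least in these two thirds. This gives

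$$v(t)^2+\ell^2v'(t)^2\le\frac C{ht^{3/4}}\Big[\int_Iv^2d\mu+\lambda\int_I(v'')^2\Big]. \tag{22}$$

Taking $t=1$, or integrating in $t$, we obtain

$$\|v\|+|v(1)|+h|v'(1)|\le Ch^{-1/2}\|v\|_*,\qquad\int_{1/4}^1\big[v^2+h^2(v')^2\big]\le C\|v\|_*^2. \tag{23}$$

For either spline the bias $b$ satisfies

$$\langle b,v\rangle=-\lambda\big[2v'(1)-g'''(1)v(1)+(g^{(4)},v)\big],\qquad v\in X. \tag{24}$$

Hence $\|b\|_*^2\le Ch^5$.

*The natural spline.* The variance at $t$ is at most $\sigma^2/n$ times the squared norm of evaluation at $t$. By (22) the integrated variance is at most $C/(nh)$.

Let $w(t)=\chi(4t)$. The product rule gives

$$\|wb\|_*^2\le\langle b,w^2b\rangle+C\lambda\int_{1/4}^{1/2}(|b|+|b'|)(|b|+|b'|+|b''|).$$

By (23) and (24), the right side is at most $Ch^{7/2}\|wb\|_*+Ch^6$. So $\|wb\|_*^2\le Ch^6$. The two inequalities in (23), applied to $wb$ and $b$ respectively, now give $\|b\|^2\le Ch^5$. Taking $h=n^{-1/6}$ proves the bound on $R_N$.

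*The periodic spline.* Take $V\in C_c^\infty(-1,1)$ with $V(0)=0$ and $V'(0)=1$. The function $v(t)=hV(t/h)+hV((t-1)/h)$ is in $W$ and has $\|v\|_*^2\le Ch^3$. Inserting it in (24) gives $\|b\|_*^2\ge ch^5$. Inserting $v=b$ then gives $ch^5\le2h^4|b'(1)|+Ch^6$. Periodicity carries this error to the end where the data are sparse:

$$|b'(0)|=|b'(1)|\ge ch .$$

On $(0,\delta)$ we have $b^{(4)}=-g^{(4)}-\delta^{-5}b\mu$ as measures, and $\mu(0,\delta)\le2\delta^2$. Put $u(x)=b(\delta x)$ on $(0,1)$. The total variation of $u'''$ is then at most $C(\delta^4+\|u\|_\infty)$. Apply the interpolation inequality

$$\|u\|_{C^1}\le\vartheta\,\mathrm{TV}(u''')+C_\vartheta\|u\|$$

with $\vartheta$ small. It yields $\delta|b'(0)|\le C(\delta^4+\delta^{-1/2}\|b\|)$. Since $\delta^3=o(h)$,

$$\|b\|^2\ge ch^2\delta^3=ch^{22/5}.$$

With $h_1=n^{-5/27}$, this proves the required bound for $h_1\le h\le h_0$.

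At $h=h_0$ the bias is bounded in $C^1$ and $\|b\|\ge c$, so $\int b^2d\mu\ge c'$ for large $n$. The last step of Lemma 1 then gives $\|b\|\ge c''$ for all $h\ge h_0$.

Finally let $h\le h_1$. Take at least $c/h_1$ disjoint translates in $(\frac12,1)$ of a smooth bump of width $h_1$. On their span, $\lambda J(v,v)\le C\int v^2d\mu$. By the minimax principle, the smoother matrix has at least $c/h_1$ eigenvalues bounded away from zero. The mean variance at the design points is thus at least $c/(nh_1)$. Since $f_W-Ef_W$ is piecewise cubic with knot spacings at least $1/(2n)$, the integrated variance is also at least $c/(nh_1)=cn^{-22/27}$. ∎

## 5. Final Remarks

The exponents in Theorem 1 and the threshold in Theorem 3 are best possible. We do not claim this for the constant in Theorem 4(ii) or the exponent $1/54$ in Theorem 5. For the cubic spline with equal spacing, our results place the supremum over admissible $g$ of $\liminf R_W/R_N$ strictly between 1 and 1.08, and we do not know its value. All comparisons concern the best nonrandom $\lambda$, as in [10]; we have not treated parameters chosen from the data.
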